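# Sharp Bounds on the Value of Controlled Resets in Multi-Item Inventory Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ lost-sales inventories that are replenished separately but discarded together, either at a deadline or earlier by choice. This is a non-convex dynamic program in $n$ dimensions. We bound the loss per period of the best *calendar policy*, which fixes the reset date in advance and so splits the problem into classical single-item problems.

Suppose that lead times are zero, demands are i.i.d. over time and independent across items, item parameters are bounded, and the criterion is average cost. Then the loss over all $n$ items is $O(n^{1/2})$, even with fixed ordering costs and binding capacities. It is $O(n^{1/3})$ under linear ordering costs, regular demand densities, and a critical-fractile condition that includes slack capacity. Suppose further that holding and shortage rates are positive and independent of age, and that each demand distribution function grows at least like $y^m$, $m\ge2$, from the left end of its support. Then the loss is $O(n^{1/3-2/(3m)})$, which is a constant for densities bounded away from zero.

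Every exponent is attained, and no constant depends on the deadline. The bounds extend to dependent items, through an effective number of independent items. They also extend to discounted costs from the reset state, with at most logarithmic dependence on the deadline.

**Key words:** inventory theory and control, dynamic programming, optimal stopping, multi-item systems, asymptotic optimality

## 1. Introduction

Classical inventory theory takes the planning horizon as given. With a known horizon, items that share no resources can be managed one at a time, by base-stock or $(s,S)$ rules (Scarf 1959, Veinott 1966). In many operations, however, the horizon is itself a decision, because the manager can discard what is left and start again.

Lee et al. (2022) model this as inventory management with *periodic and controlled resets*. Stock must be discarded by a deadline and may be discarded sooner. The early option destroys convexity. For one item and a sufficiently small discount factor, they prove that a four-threshold policy is optimal.

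Their retail application concerns a product line whose products become obsolete together, but the model represents the line by one stock level. With many items, the best reset time depends on every stock level, and the best order for each item depends on the anticipated reset time. We determine the worst-case order of the loss from ignoring this coupling and resetting by the calendar.

### 1.1. Applications

#### 1.1.1. Non-Profit: Water Storage Problem

A building or settlement has many tanks, and a crew drains and cleans all of them in one visit. A fixed schedule needs no monitoring and lets each household plan its purchases. Calling the crew when the tanks happen to be low wastes less water.

#### 1.1.2. Profit: Retail Management Problem

A collection contains many styles and sizes, all withdrawn when its successor is launched. The retailer can announce the launch date or wait for a week in which little stock remains. Waiting reduces waste, but buyers must then order without knowing how long the collection will last.

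### 1.2. Related Literature

The closest works are Mintz et al. (2017), who introduced the water storage model and a binary search algorithm for it, and Lee et al. (2022). Both treat one inventory. We know of no earlier performance guarantee for several controlled inventories with a joint reset.

#### 1.2.1. Inventory and Supply Chain Management

Ozyoruk et al. (2021) combine ordering and stopping for one item and observe that the two regions can be intertwined. John et al. (2025) analyze decoupled policies for locations linked through ordering costs. Group maintenance models (Assaf and Shanthikumar 1987) have a joint renewal decision but no replenishment between renewals.

We use two classical properties of base-stock levels: the myopic upper bound and monotonicity in the horizon (Veinott 1965, Morton 1978). We prove the versions we need.

#### 1.2.2. Dynamic Programming and Optimal Control

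Weakly coupled dynamic programs link their components through a budget (Whittle 1988, Adelman and Mersereau 2008), and gaps below the square-root order are known there under regularity conditions (Hong et al. 2026). Here the link is one action that all components must take together.

Our decomposition uses value-function martingales, as in information relaxation (Brown et al. 2010). Our square-root bound adapts the mutual-information bounds on selection bias of Russo and Zou (2016) and Bu et al. (2020) to controlled dynamics. The faster rates need a further argument, which charges the gain from flexible timing against the ordering errors it causes. Like the regret bound of Arlotto and Gurvich (2019), they hold uniformly, including at ties.

### 1.3. Outline and Contributions

For independent items with bounded parameters, under average cost, we obtain the following worst-case losses per period. Section 3.1 states the assumptions in full.

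| Setting | Loss of the best calendar policy |
|---|---|
| Fixed ordering costs and binding capacities allowed | $\Theta(n^{1/2})$ |
| Linear ordering costs, fractile condition, regular density (**A2**) | $\Theta(n^{1/3})$ |
| Also age-independent rates, positive holding cost, left-tail index $m\ge2$ (**A3**) | $\Theta(n^{1/3-2/(3m)})$ |

The last row is bounded when $m=2$. This case includes the positive densities that Lee et al. assume in their applications. The option to reset the entire line early is then worth at most a constant multiple of the cost of one item, however many items there are.

Section 2 formulates the problem. Section 3 gives the upper bounds and Section 4 the matching instances. Complete proofs are in the appendices.

## 2. Joint Reset Control Formulation and Applications

Fix a deadline $k\ge2$ and a discount factor $\gamma\in(0,1]$. A *cycle* starts at age $s=0$ with stocks $x_{i0}=0$, $i=1,\dots,n$. At age $s$, item $i$ is raised to a level $z_{is}\in[x_{is},M_i]$, where $M_i<\infty$ is its capacity. Then
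$$x_{i,s+1}=(z_{is}-w_{is})^+.$$
The demand vectors $w_s=(w_{1s},\dots,w_{ns})$ are nonnegative and i.i.d. over time, with finite positive means and marginal distribution functions $F_i$.

The expected cost of the period is
$$A_s+\sum_i\Big[K_i\mathbf 1\{z_{is}>x_{is}\}+c_i(z_{is}-x_{is})+H_{is}(z_{is})\Big],$$
where $A_s$ is a line-level cost of age and
$$H_{is}(z)=p_{is}\,\mathbb E(w_{is}-z)^++h_{is}\,\mathbb E(z-w_{is})^+.$$
The cycle ends with a reset at an age $\tau\in\{1,\dots,k\}$, at cost $K_0+\sum_i d_ix_{i\tau}$. The next cycle starts at once. All cost parameters are nonnegative.

Let $\mathcal F_s$ be generated by $w_0,\dots,w_{s-1}$ and any initial randomization. A subscript $s$ on $\mathbb E$, $\mathbb P$, $\operatorname{Var}$ or $\operatorname{Cov}$ denotes conditioning on $\mathcal F_s$. A *cycle policy* consists of $\mathcal F_s$-measurable levels $z_{is}$ and a stopping time $\tau$. Write $\mathcal C$ for its expected discounted cost, and set
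$$D_t=\sum_{s<t}\gamma^s,\qquad D=\mathbb E D_\tau,\qquad g^*=\inf \mathcal C/D.$$

Repeating a cycle policy achieves its ratio. Conversely, under any policy, each cycle has conditional expected cost at least $g^*$ times its conditional expected discounted length. Hence $g^*$ is the optimal average cost when $\gamma=1$. When $\gamma<1$, the optimal discounted cost from the reset state is $g^*/(1-\gamma)$, which Lee et al. denote by $J_0$.

### 2.1. Example: Water Storage Problem

Tank $i$ pays $p_i$ per unit of shortage and a health cost $q_i(s)<p_i$ per unit consumed at age $s$. Consumption equals $w-(w-z)^+$, so
$$K_i=h_{is}=0,\qquad p_{is}=p_i-q_i(s),\qquad A_s=\sum_iq_i(s)\,\mathbb Ew_{is}.$$
For $n=1$ and $K_0=0$, this is the water model of Lee et al.

### 2.2. Example: Retail Management Problem

Here $p_{is}=p_i$ and $h_{is}=h_i$, and $K_0$ is the cost of launching a line. For $n=1$ and $A_s=0$, this is the retail model of Lee et al. A positive $A_s$ represents the cost of displaying an aging collection.

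## 3. Structural Results

If the reset age is fixed at $t$, the items decouple. Item $i$ has value functions $V_{it}^t(x)=d_ix$ and, for $s<t$,
$$V_{is}^t(x)=\min_{x\le z\le M_i}Q_{is}^t(x,z),$$
$$Q_{is}^t(x,z)=K_i\mathbf 1\{z>x\}+c_i(z-x)+H_{is}(z)+\gamma\,\mathbb EV_{i,s+1}^t\big((z-w_{is})^+\big).$$
The resulting cycle cost and the cost of the best calendar policy are
$$C_t=\gamma^tK_0+\sum_{s<t}\gamma^sA_s+\sum_iV_{i0}^t(0),\qquad g^{\rm cal}=\min_{1\le t\le k}C_t/D_t.$$
Computing this policy takes $nk(k+1)/2$ one-dimensional Bellman updates. We study the **value of controlled resets**,
$$\Gamma=g^{\rm cal}-g^*\ge0.$$

The deadline enters Theorems 1 and 3 only through the root $\theta>0$ of $\sum_{t=1}^ke^{-\theta D_t}=1$. By Lemma 2, $\theta<\ln2$ when $\gamma=1$, and in general $\theta\le\gamma\ln3+(1-\gamma)\ln(2k)$.

### 3.1. Technical Assumptions

**Assumption 1 (A1).** The number $\chi\in[1,n]$ is such that, for all bounded measurable $\phi_1,\dots,\phi_n$,
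$$\ln\mathbb E\exp\Big(\sum_i\phi_i(w_{is})\Big)\le\frac1\chi\sum_i\ln\mathbb E\exp\big(\chi\,\phi_i(w_{is})\big).$$

**A1** measures dependence and excludes no demand distribution.

- Independent items allow $\chi=1$.
- If the items can be split into $\chi$ classes, each consisting of independent items, then **A1** holds by Hölder's inequality. In particular, $\chi=n$ always works.
- Under a Gaussian copula, the largest eigenvalue of the correlation matrix works (Chen et al. 2015, Theorem 1).

We call $N=n/\chi$ the *effective number of items*. The item index is dropped when only one item is involved.

**Assumption 2 (A2).** There is a constant $B\ge1$ such that, for every item and age:

1. $K=0$, the rates $c,d,p_s,h_s$ are at most $B$, and $p_s-c\ge1/B$.
2. Some level $\bar z\le\min\{M,B\}$, which may depend on the item but not on $s$, satisfies
$$\frac{p_s-c}{p_s+h_s-\gamma c}\le F(\bar z)\le\frac{p_s+d}{p_s+h_s+\gamma d}.\tag{1}$$
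3. Demand has a density $f\le B$, and $F\le Bf$ on $[0,\bar z]$.

The left inequality in (1) says that the myopic order-up-to level fits within capacity. The right inequality says that, below $\bar z$, keeping a marginal unit one more period costs no more than discarding it. Part 3 holds, for some $B$, for log-concave densities with $f(\bar z)>0$ and for bounded densities that are bounded away from zero on $[0,\bar z]$.

**Assumption 3 (A3).** For every item:

1. $p_s=p$ and $h_s=h\ge1/B$ do not depend on age.
2. For a common $m\in[2,\infty)$, we have $F(\underline w+y)\ge y^m/B$ for $0\le y\le\bar z-\underline w$, where $\underline w$ is the left end of the support.

The line-level costs $A_s$ and $K_0$ remain arbitrary. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $B$ and, where relevant, $m$.

### 3.2. Proof Technique

We compare a policy with the calendar policy for the date on which it actually resets. For $s<t$, define the ordering regret and the noise
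$$\rho_{is}^t=Q_{is}^t(x_{is},z_{is})-V_{is}^t(x_{is})\ge0,\qquad \xi_{is}^t=V_{i,s+1}^t(x_{i,s+1})-\mathbb E_sV_{i,s+1}^t(x_{i,s+1}).$$
Let $\mu_t=C_t-g^{\rm cal}D_t\ge0$, and set
$$R=\mathbb E\sum_{s<\tau}\gamma^s\sum_i\rho_{is}^\tau,\qquad W=-\mathbb E\sum_{s<\tau}\gamma^{s+1}\sum_i\xi_{is}^\tau.$$

**Proposition 1.** *Every cycle policy satisfies $\mathcal C-g^{\rm cal}D=\mathbb E\mu_\tau+R-W$. Hence*
$$\Gamma=\sup\,(W-R-\mathbb E\mu_\tau)/D.\tag{2}$$

The term $W$ is the gain from choosing a date that suits the realized demands. The term $R$ is the cost of ordering before that date is known.

The following heuristic explains the cube root. Suppose that, with probability $P$, an item has enough leftover stock to matter for the choice between two dates. Waiting to see the leftovers gains about $\sqrt{nP}$. But the marginal value of today's order then differs by about $P$ between the dates, so a compromise order loses about $nP^2$ in total. The difference is largest when $P$ is of order $n^{-1/3}$, and is then of order $n^{1/3}$.

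To treat all policies, we track the forecasts
$$\pi_s^t=\mathbb P_s(\tau=t),\qquad q_s^t=\mathbb P_s(\tau>t),\qquad a_s^t=q_s^t(1-q_s^t).$$

### 3.3. Bounds on the Value of Controlled Resets

Let $\ell_i$ be the largest Lipschitz constant among the differences $V_{is}^t-V_{is}^{t'}$, and define
$$\sigma_i=\ell_i\int_0^{M_i}\sqrt{F_i(y)(1-F_i(y))}\,dy,\qquad\sigma^2=\sum_i\sigma_i^2.$$
Lemma 3 bounds $\ell_i$ using only the data of item $i$, uniformly in $k$ and $\gamma$.

**Theorem 1.** *Under **A1**, $\Gamma\le\sigma\sqrt{\chi\theta/2}$. In particular, $\Gamma\le0.589\,\sigma$ for independent items under average cost.*

The proof discards $R$. A policy can profit from a demand only to the extent that $\tau$ carries information about it, and the entropy of $\tau$ limits the total information. The next result shows that the loss is much smaller unless two dates nearly tie.

**Proposition 2.** *Assume **A1**. Let $t^*$ be a best calendar date and $\omega^2=\chi\sum_i\ell_i^2M_i^2>0$. Then*
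$$\Gamma\le\sum_{t\ne t^*}\omega\sqrt t\,\exp\big(-2\mu_t^2/(t\omega^2)\big).$$

Improving on Theorem 1 at ties requires $R$. Under **A2**, define for each item
$$L_s(z)=cz+H_s(z)-\gamma c\,\mathbb E(z-w)^+,$$
$$U_s^t(x)=V_s^t(x)+cx-V_s^t(0),\qquad G_s^t(z)=L_s(z)+\gamma\,\mathbb EU_{s+1}^t(z-w).$$
We set $U_s^t$ and its derivative to zero on $(-\infty,0]$. Let $\Lambda=3B^2$ and $\lambda_j=B^{2j}/j!$.

**Proposition 3.** *Under **A2**, restricting all orders to $z_{is}\le\bar z_i$ does not change $g^*$. On $[0,\bar z]$:*

1. *For $s<t$, $G_s^t$ is convex with a $\Lambda$-Lipschitz derivative, and $(U_s^t)'=((G_s^t)')^+$.*
2. *For $s\le t<k$, $\ 0\le(U_s^t-U_s^{t+1})'\le(c+d)\lambda_{t-s}$.*
3. *For $s<t$, $\ |(G_s^t)'(z_s)-(U_s^t)'(x_s)|^2\le2\Lambda\rho_s^t$.*

By part 2, the disagreement between two dates about the marginal cost of stock has one sign, so it cannot cancel in expectation. By part 3, new disagreement can arise only through regret.

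**Theorem 2.** *Under **A1**–**A2**, $\ \Gamma\lesssim\chi N^{1/3}$, uniformly in $k$ and $\gamma$.*

The proof weights the disagreement between dates $t$ and $t+1$ by the uncertainty $a_s^t$. This quantity starts at zero. Gains from timing use it up, and replenishing it requires regret.

Under **A3**(1), we take $\bar z$ to be the myopic level, at which the left inequality in (1) is tight. The right inequality still holds, as the proof of Proposition 4 shows. The functions now depend only on the remaining time $j=t-s$, and we write $L$, $U_j$ and $G_j$. Let $S_j$ minimize $G_j$, and put $\varepsilon_j=\bar z-S_j$ and $\eta_j=G_j'(\bar z)$.

**Proposition 4.** *Assume **A2** and **A3**(1). Let $\kappa=1/(3B^4)$ and $\nu=1/(2B^2)$.*

1. *We have $S_1\le S_2\le\dots\le\bar z$, each $G_j$ is $\kappa$-strongly convex on $[S_1,\bar z]$, and $1-F(\bar z)\ge\nu$.*
2. *We have $\kappa\varepsilon_j\le\eta_j\le\Lambda\varepsilon_j$, $\ \eta_{j+1}\le(1-\nu)\eta_j$, and $\varepsilon_j\lesssim S_{j+1}-S_j$.*
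3. *If **A3**(2) also holds, then $\gamma^2\,\mathbb E[U_{j-1}(\bar z-w)^2]\lesssim\varepsilon_j^\alpha$, where $\alpha=(m+4)/(m+1)$.*

**Theorem 3.** *Under **A1**–**A3**,*
$$\Gamma\lesssim(1+\theta)\,\chi N^{\frac13-\frac2{3m}}\qquad\text{and}\qquad\Gamma/g^*\lesssim(1+\theta)\,N^{-\frac23-\frac2{3m}}.$$
*In particular, for independent items, average cost and $m=2$, $\Gamma$ is bounded by a constant depending only on $B$.*

An item that has sold out incurs regret at least proportional to the variance of its ideal level $S_{\tau-s}$. Proposition 4 shows that this regret also controls the noise that a policy can exploit. When $m=2$, the two are of the same order.

### 3.4. Bounds for the Water Storage and Retail Management Problems

Theorem 1 applies to both examples without further conditions.

In the water problem, $h_s=0$, so the right inequality in (1) is automatic. Theorem 2 applies if the bounds in **A2**(1) and **A2**(3) hold and each tank can hold its myopic levels. The health costs may depend on age.

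In the retail problem, suppose that $K_i=0$, $p_i>c_i$, $h_i>0$, and that capacities exceed the myopic levels. Let the items be independent, with uniformly bounded parameters, and use average cost. Theorem 3 then gives a bounded loss for exponential, uniform and truncated normal demand, and for gamma demand with shape in $[1,2]$. For gamma demand with shape $m>2$, it gives $O(n^{1/3-2/(3m)})$.

## 4. Worst-Case Instances

**Theorem 4.** *Fix $\gamma\in(0,1]$ and $m\in[2,\infty)$. There is $c_0=c_0(\gamma,m)>0$ with the following property. For every integer $\chi\ge1$ and every sufficiently large integer $N$, there are instances with $n=\chi N$ items, satisfying **A1** and having line-level costs $O(n)$, of each of these kinds:*

- *(a) $\sigma_i\le1/2$ for all $i$, and $\Gamma\ge c_0\chi N^{1/2}$.*
- *(b) **A2** holds with $B=2$, and $\Gamma\ge c_0\chi N^{1/3}$.*
- *(c) **A2**–**A3** hold with $B=m$, and $\Gamma\ge c_0\chi N^{1/3-2/(3m)}$.*

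*The deadline $k=3$ suffices in each case. Moreover, the coefficient $0.589$ in Theorem 1 cannot be replaced by any number below $1/2$.*

In (a), capacity binds, so all dates call for the same order and waiting is free. The same instance would satisfy **A2** if its capacity were doubled. Slack capacity is therefore essential to Theorem 2.

In (b) and (c), two dates tie. The policy places one compromise order, observes the leftovers, and then commits. These instances depend on $N$.

## 5. Conclusion

A joint reset couples all the inventories in a line, yet a calendar and single-item ordering rules are nearly optimal when the effective number of items is large. Averaging across items gives a square-root loss. Under **A2**, the loss is smaller, because keeping the date open makes orders worse. Under **A3**, its worst-case order is set by the left tail of demand, and it can be bounded.

These results concern resets that respond to stock levels. They do not cover demand that is correlated over time, where an early reset can also respond to a trend. We also leave open whether fixed ordering costs alone, with slack capacity and smooth demand, can produce the square-root loss.

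## Appendix A. Proofs of Propositions and Theorems

### Proof of Proposition 1

For $s<t$, the cost of item $i$ at age $s$ equals
$$\rho_{is}^t+\gamma\xi_{is}^t+V_{is}^t(x_{is})-\gamma V_{i,s+1}^t(x_{i,s+1}).$$
On $\{\tau=t\}$, multiply by $\gamma^s$, sum over $s<t$, and add the disposal cost $\gamma^tV_{it}^t(x_{it})$. The result is $V_{i0}^t(0)+\sum_{s<t}\gamma^s(\rho_{is}^t+\gamma\xi_{is}^t)$. Summing over items, adding the line-level costs and taking expectations gives $\mathcal C=\mathbb EC_\tau+R-W$. ∎

### Proof of Theorem 1

Condition on $\mathcal F_s$, on the event $\{\tau>s\}$. Let $I_{is}$ be the mutual information of $\tau$ and $w_{is}$ under this conditional law. The value functions are Lipschitz by Lemma 3, so with $z=z_{is}$,
$$\xi_{is}^t=\int_0^z(V_{i,s+1}^t)'(z-y)\,\big(\mathbf 1\{w_{is}\le y\}-F_i(y)\big)\,dy.$$

For almost every $y$, the numbers $b(t)=(V_{i,s+1}^t)'(z-y)$, $t>s$, lie in an interval of length $\ell_i$. Pinsker's inequality, applied to the law of $\tau$ given $w_{is}$, yields
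$$\operatorname{Var}_s\big(\mathbb E_s[b(\tau)\mid w_{is}]\big)\le\ell_i^2I_{is}/2.$$
Therefore
$$\big|\operatorname{Cov}_s(b(\tau),\mathbf 1\{w_{is}\le y\})\big|\le\ell_i\sqrt{I_{is}/2}\,\sqrt{F_i(y)(1-F_i(y))}.$$
Integrating over $y$ gives $|\mathbb E_s\xi_{is}^\tau|\le\sigma_i\sqrt{I_{is}/2}$. By Cauchy–Schwarz and Lemma 2,
$$W\le\Big(\mathbb E\sum_{s<\tau}\gamma^s\sigma^2\Big)^{1/2}\Big(\tfrac12\,\mathbb E\sum_{s,i}I_{is}\Big)^{1/2}\le\sigma D\sqrt{\chi\theta/2}.$$
Now apply (2). Finally, $\sqrt{(\ln 2)/2}<0.589$. ∎

### Proof of Proposition 2

Put $t_s=\max\{t^*,s+1\}$ and
$$Z_t=-\sum_{s<t}\mathbf 1\{\tau>s\}\gamma^{s+1}\sum_i(\xi_{is}^t-\xi_{is}^{t_s}).$$
Since $t_s$ is deterministic, $W=\mathbb EZ_\tau$. Also $Z_{t^*}=0$.

Given $\mathcal F_s$, the $i$th summand is a centered function of $w_{is}$ with range at most $\ell_iM_i$. Hoeffding's lemma and **A1** give $\mathbb Ee^{uZ_t}\le e^{u^2t\omega^2/8}$, and hence $\mathbb P(Z_t>y)\le e^{-2y^2/(t\omega^2)}$ for $y\ge0$. Thus
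$$W-\mathbb E\mu_\tau\le\sum_{t\ne t^*}\mathbb E(Z_t-\mu_t)^+\le\sum_{t\ne t^*}\omega\sqrt t\,e^{-2\mu_t^2/(t\omega^2)}.$$
The claim follows from (2) and $D\ge1$. ∎

### Proof of Proposition 3

We have $L_s'=(p_s+h_s-\gamma c)F-(p_s-c)$. So $L_s$ is convex, and (1) is equivalent to
$$L_s'(\bar z)\ge0,\qquad L_s'(\bar z)+\gamma(c+d)F(\bar z)\le c+d.\tag{3}$$

Since $K=0$ and $x_0=0$, the expected cycle cost of an item is
$$\mathbb E\Big[\sum_{s<\tau}\gamma^sL_s(z_s)+\gamma^\tau(c+d)x_\tau\Big].$$
Replace $z_s$ by $\min\{z_s,\bar z\}$, keeping $\tau$ as the same function of the demand history. The new leftover is at most $\min\{x_{s+1},\bar z\}$, so the new policy is feasible. By (3), its cost is no larger.

*Parts 1 and 2.* We have $U_t^t(x)=(c+d)x^+$. For $s<t$, $U_s^t(x)$ equals $\min_{x\le z\le M}G_s^t(z)$ up to a constant. By induction, each $U_s^t$ is convex and nondecreasing, and each $G_s^t$ is convex. Moreover,
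$$(G_s^t)'(z)=L_s'(z)+\gamma\,\mathbb E(U_{s+1}^t)'(z-w),\qquad(U_s^t)'=((G_s^t)')^+.\tag{4}$$
In particular, $(G_s^t)'(0)<0\le(G_s^t)'(\bar z)$.

The second inequality in (3) gives $0\le(U_t^{t+1})'\le c+d=(U_t^t)'$ on $(0,\bar z]$. Recursion (4) preserves order. Backward induction therefore gives, with $j=t-s$ and independent demands $w_1,\dots,w_j$ for this item,
$$0\le(U_s^t-U_s^{t+1})'(x)\le(c+d)\,\mathbb P(w_1+\dots+w_j<x)\le(c+d)\frac{(Bx)^j}{j!}.$$
This proves part 2. It also shows that $(U_s^t)'\le c+d$ on $[0,\bar z]$.

Next, $\mathbb EU'(z-w)=\int F(z-y)\,dU'(y)$, and $F$ is $B$-Lipschitz. Hence $(G_s^t)'$ has Lipschitz constant at most $(p_s+h_s+\gamma d)B\le\Lambda$.

*Part 3.* Write $G=G_s^t$, and let $z^*$ minimize $G$ on $[x_s,\bar z]$. Then $G'(z^*)=(U_s^t)'(x_s)$ and $G'(z^*)(z_s-z^*)\ge0$. Since $G'$ is monotone and $\Lambda$-Lipschitz,
$$\rho_s^t=G(z_s)-G(z^*)\ge\int_{z^*}^{z_s}\big(G'(y)-G'(z^*)\big)\,dy\ge\frac{|G'(z_s)-G'(z^*)|^2}{2\Lambda}.\qquad∎$$

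### Proof of Theorem 2

Take a policy with $z_{is}\le\bar z_i$, and extend it without orders after $\tau$. Define
$$\delta_s^t=\sum_i(U_{is}^t-U_{is}^{t+1})'(x_{is})\quad(s\le t<k),$$
$$\Delta_s^t=\sum_i(G_{is}^t-G_{is}^{t+1})'(z_{is})\quad(s<t<k).$$
Both are nonnegative. Also $\delta_0^t=0$, and (4) gives $\Delta_s^t=\gamma\,\mathbb E_s\delta_{s+1}^t$. Set
$$v_s^t=\operatorname{Var}_s(q_{s+1}^t)=a_s^t-\mathbb E_sa_{s+1}^t,\qquad X=\mathbb E\sum_{s<t<k}\gamma^sv_s^t\Delta_s^t.$$
Note that $a_s^t=v_s^t=0$ on $\{\tau\le s\}$.

*Step 1: two variance bounds.* Let $\phi_i=U_{i,s+1}^t-U_{i,s+1}^{t+1}$ and $\Phi_{s+1}^t=\sum_i\phi_i(x_{i,s+1})$. By Proposition 3, both $\phi_i$ and $\phi_i'$ are nonnegative and $\lesssim\lambda_{t-s-1}$. By **A2**(3),
$$\mathbb E\phi_i(z-w)=\int_0^z\phi_i'(y)F_i(z-y)\,dy\le B\,\mathbb E\phi_i'(z-w).$$
The variance of a nonnegative variable is at most its supremum times its mean. Lemma 1 therefore gives
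$$\gamma^2\operatorname{Var}_s(\Phi_{s+1}^t)+\gamma^2\operatorname{Var}_s(\delta_{s+1}^t)\lesssim\chi\lambda_{t-s-1}\Delta_s^t.\tag{5}$$

*Step 2: $X$ controls the gain.* On $\{\tau>s\}$,
$$\xi_{is}^\tau=\xi_{is}^{s+1}-\sum_{t=s+1}^{k-1}\mathbf 1\{\tau>t\}(\xi_{is}^t-\xi_{is}^{t+1}).$$
It follows that $W=\mathbb E\sum_{s<t<k}\gamma^{s+1}\operatorname{Cov}_s(q_{s+1}^t,\Phi_{s+1}^t)$. By (5), Cauchy–Schwarz and $\sum_j\lambda_j=e^{B^2}$,
$$W\lesssim\mathbb E\sum_{s<t<k}\gamma^s\sqrt{v_s^t\Delta_s^t}\,\sqrt{\chi\lambda_{t-s-1}\mathbf 1\{\tau>s\}}\lesssim\sqrt{\chi DX}.\tag{6}$$

*Step 3: regret controls $X$.* We have
$$v_s^t\Delta_s^t=a_s^t\Delta_s^t-\gamma\,\mathbb E_s[a_{s+1}^t\delta_{s+1}^t]+\gamma\operatorname{Cov}_s(a_{s+1}^t,\delta_{s+1}^t).$$
Multiply by $\gamma^s$, sum, and take expectations. Since $\delta_0^t=0$ and $a_t^t=0$,
$$X=\mathbb E\sum_{s<t<k}\gamma^sa_s^t(\Delta_s^t-\delta_s^t)+\mathbb E\sum_{s<t<k}\gamma^{s+1}\operatorname{Cov}_s(a_{s+1}^t,\delta_{s+1}^t).\tag{7}$$
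The map $q\mapsto q(1-q)$ is 1-Lipschitz on $[0,1]$, so $\operatorname{Var}_s(a_{s+1}^t)\le v_s^t$. As in (6), the second term of (7) is $\lesssim\sqrt{\chi DX}$.

For the first term, let
$$e_s^t=\sum_i\big[(G_{is}^t)'(z_{is})-(U_{is}^t)'(x_{is})\big].$$
Then $\Delta_s^t-\delta_s^t=e_s^t-e_s^{t+1}$, and Proposition 3 gives $(e_s^t)^2\le2\Lambda n\sum_i\rho_{is}^t$. We also have $a_s^s=a_s^k=0$ and $|a_s^t-a_s^{t-1}|\le\pi_s^t$. Summation by parts yields
$$\sum_{t=s+1}^{k-1}a_s^t(e_s^t-e_s^{t+1})=\sum_{t=s+1}^k(a_s^t-a_s^{t-1})e_s^t\le\sum_{t>s}\pi_s^t|e_s^t|.$$
Each $e_s^t$ is $\mathcal F_s$-measurable. The first term of (7) is thus at most $\mathbb E\sum_{s<\tau}\gamma^s|e_s^\tau|\le\sqrt{2\Lambda nDR}$. Hence $X\lesssim\sqrt{nDR}+\sqrt{\chi DX}$, and so
$$X\lesssim\sqrt{nDR}+\chi D.$$

*Step 4: conclusion.* Substituting in (6) gives $W\lesssim\chi^{1/2}n^{1/4}D^{3/4}R^{1/4}+\chi D$. By Young's inequality and $\chi\le n$,
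$$W-R\lesssim\chi^{2/3}n^{1/3}D=\chi N^{1/3}D.$$
Apply (2). ∎

### Proof of Proposition 4

*Part 1.* Now $L'(\bar z)=0$, so (3) holds at this level. Also
$$1-F(\bar z)=\frac{h+(1-\gamma)c}{p+h-\gamma c}\ge\nu,\qquad F(S_1)=\frac{p-c}{p+h+\gamma d}\ge\frac1{3B^2}.$$
On $[S_1,\bar z]$ we therefore have $L''\ge(p-c)F/B\ge\kappa$ almost everywhere. Since $G_j-L$ is convex, $G_j$ is $\kappa$-strongly convex there. By Proposition 3 and (4), $G_j'\ge G_{j+1}'\ge L'$. So the roots $S_j$ are nondecreasing and at most $\bar z$.

*Part 2.* The first claim follows from strong convexity and the Lipschitz bound. Since $U_j'\le\eta_j$ on $[0,\bar z]$,
$$\eta_{j+1}=\gamma\,\mathbb EU_j'(\bar z-w)\le(1-\nu)\eta_j.$$
Finally,
$$\kappa\varepsilon_{j+1}\le-L'(S_{j+1})=\gamma\,\mathbb EU_j'(S_{j+1}-w)\le\Lambda(S_{j+1}-S_j).$$
Hence $\varepsilon_j\le(1+\Lambda/\kappa)(S_{j+1}-S_j)$.

*Part 3.* Note that $\alpha\le2$. For $j=1$, we have $\eta_1=\gamma(c+d)F(\bar z)$, so
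$$\gamma^2\,\mathbb E[U_0(\bar z-w)^2]\le\bar z^2\eta_1^2/F(\bar z)\lesssim\varepsilon_1^2\lesssim\varepsilon_1^\alpha.$$

For $j\ge2$, put $e=(\varepsilon_{j-1}-\underline w)^+$. The convex function $U_{j-1}$ vanishes up to $S_{j-1}$, and $\bar z-w\le S_{j-1}+e$. Thus
$$U_{j-1}(\bar z-w)\le\Lambda e^2/2,\qquad U_{j-1}(\bar z-w)\le e\,U_{j-1}'(\bar z-w).$$
Multiplying these bounds gives $\gamma^2\,\mathbb E[U_{j-1}(\bar z-w)^2]\lesssim\gamma e^3\eta_j$.

If $e>0$, strong convexity and **A3**(2) give
$$\eta_j\ge\gamma\kappa\,(e/2)\,F(\underline w+e/2)\gtrsim\gamma e^{m+1}.$$
Since $m\ge2$ and $\gamma\le1$, we have $\gamma e^3\le(\gamma e^{m+1})^{3/(m+1)}\lesssim\eta_j^{3/(m+1)}$. The claim follows from $\eta_j\le\Lambda\varepsilon_j$. ∎

### Proof of Theorem 3

Take a policy with $z_{is}\le\bar z_i$. Sums over $j$ run over $1\le j<k-s$.

*Step 1: a lower bound on regret.* Let $b_{ij}=(S_{i,j+1}-S_{ij})^2$. Suppose $\tau>s$ and $x_{is}=0$, and put $z'=\max\{z_{is},S_{i1}\}$. For every $t>s$, Proposition 4 gives $\rho_{is}^t\ge\frac\kappa2(z'-S_{i,t-s})^2$. Moreover,
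$$S_{i,\tau-s}=S_{i1}+\sum_j(S_{i,j+1}-S_{ij})\mathbf 1\{\tau>s+j\},$$
and these indicators have nonnegative covariances. Therefore
$$\mathbb E_s\rho_{is}^\tau\ge\frac\kappa2\operatorname{Var}_s(S_{i,\tau-s})\ge\frac\kappa2\sum_ja_s^{s+j}b_{ij}.$$

Let $b_j=\sum_ib_{ij}$ and $Y_{0j}=b_j$. For $s\ge1$, let $Y_{sj}=\sum_ib_{ij}\mathbf 1\{w_{i,s-1}\ge\bar z_i\}$. Every item counted in $Y_{sj}$ has zero stock at age $s$, so
$$R\ge\frac\kappa2\,\mathbb E\sum_{s,j}\gamma^sa_s^{s+j}Y_{sj}.$$

The policy may correlate $a_s^{s+j}$ with $Y_{sj}$, so we bound the lower tail of $Y_{sj}$. For $s\ge1$, it is independent of $\mathcal F_{s-1}$ and has mean at least $\nu b_j$. By Lemma 1, its variance is at most $\chi b_j\max_ib_{ij}$. The inequality $(y-u)^+\le y^2/(4u)$ for $u>0$ gives
$$\mathbb E(\nu b_j/2-Y_{sj})^+\le\frac{\chi}{2\nu}\max_ib_{ij},$$
which is trivial if $b_j=0$.

We have $a_s^{s+j}\le\mathbf 1\{\tau>s-1\}$, and this indicator is $\mathcal F_{s-1}$-measurable. Hence
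$$\mathbb E[a_s^{s+j}Y_{sj}]\ge\frac{\nu b_j}2\,\mathbb Ea_s^{s+j}-\frac{\chi}{2\nu}\,\mathbb P(\tau>s-1)\max_ib_{ij}.$$
For $s=0$ no error term is needed. By Proposition 4, $\sum_j\max_ib_{ij}\lesssim1$ and $b_{ij}\gtrsim\varepsilon_{ij}^2$. So there are constants $\kappa_1,\kappa_2>0$, depending only on $B$, with
$$R\ge\kappa_1\,\mathbb E\sum_{s,i,j}\gamma^sa_s^{s+j}\varepsilon_{ij}^2-\kappa_2\chi D.\tag{8}$$

*Step 2: an upper bound on the gain.* Fix $i$ and condition on $\mathcal F_s$, on $\{\tau>s\}$. View $\xi_{is}^t$ as a function of $w=w_{is}$, and set
$$\psi(t,w)=-\gamma\Big(\xi_{is}^t-\sum_{t'>s}\pi_s^{t'}\xi_{is}^{t'}\Big).$$
Then $\mathbb E_s\psi(\tau,w)=-\gamma\,\mathbb E_s\xi_{is}^\tau$ and $|\psi|\le(c_i+d_i)\bar z_i\le2B^2$.

Let $\mathbb E^\otimes$ denote expectation when $\tau$ and $w$ are drawn independently from their conditional marginals. Then $\mathbb E^\otimes\psi=0$. For $\beta\ge2B^2$, the variational formula for relative entropy and the bound $e^y\le1+y+y^2$ on $[-1,1]$ give
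$$\mathbb E_s\psi(\tau,w)\le\beta I_{is}+\beta\ln\mathbb E^\otimes e^{\psi/\beta}\le\beta I_{is}+\mathbb E^\otimes\psi^2/\beta.$$

For $j<j'$, we have $0\le U_{j-1}-U_{j'-1}\le U_{j-1}$. Proposition 4 then gives a constant $\kappa_3=\kappa_3(B,m)$ with
$$\mathbb E^\otimes\psi^2=\gamma^2\sum_{s<t<t'}\pi_s^t\pi_s^{t'}\,\mathbb E_s(\xi_{is}^t-\xi_{is}^{t'})^2\le\kappa_3\sum_j\pi_s^{s+j}q_s^{s+j}\varepsilon_{ij}^\alpha.$$
Summing over $s$ and $i$ and using Lemma 2,
$$W\le\beta\chi\theta D+\frac{\kappa_3}\beta\,\mathbb E\sum_{s,i,j}\gamma^s\pi_s^{s+j}q_s^{s+j}\varepsilon_{ij}^\alpha.\tag{9}$$

*Step 3: conclusion.* We have $\pi_s^tq_s^t\le a_s^t$ and $\sum_j\pi_s^{s+j}q_s^{s+j}\le\mathbf 1\{\tau>s\}$. By (8) and (9),
$$\frac{W-R}D\le\beta\chi\theta+\kappa_2\chi+n\sup_{\varepsilon\ge0}\Big(\frac{\kappa_3}\beta\varepsilon^\alpha-\kappa_1\varepsilon^2\Big).$$

If $m=2$, then $\alpha=2$, and the supremum vanishes for $\beta=\max\{2B^2,\kappa_3/\kappa_1\}$.

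If $m>2$, the supremum is $\lesssim\beta^{-2/(2-\alpha)}=\beta^{-(2m+2)/(m-2)}$. With $\beta=2B^2N^{(m-2)/(3m)}$, the last term is $\lesssim\chi N^{(m-2)/(3m)}$.

In both cases, (2) gives the bound on $\Gamma$. For the relative bound, $f\le B$ implies $H_{is}(z)\ge\mathbb E|w-z|/B\ge1/(4B^2)$. Hence $g^*\ge n/(4B^2)$. ∎

### Proof of Theorem 4

It suffices to treat $\chi=1$ and $n=N$. For general $\chi$, replace each item by $\chi$ copies that receive identical demands, and multiply the line-level costs by $\chi$. Then **A1** holds. The calendar cost and the cost of any replicated policy are both multiplied by $\chi$.

Below, the items are independent and identical, and implicit constants depend only on $\gamma$ and $m$.

*Part (a).* Take $M=p=d=1$ and $K=c=h=K_0=0$, with any demand satisfying $\mathbb P(w\ge1)\ge1/2$. Let $T=\sum_i(1-w_i)^+$. Set $A_0=0$ and $A_s=\mathbb ET$ for $s\ge1$.

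In the last period of a calendar policy, the slope of the cost at $z<1$ is $-(1-F(z))+\gamma F(z)\le0$. By induction, filling to capacity is always optimal, and $V_s^t$ is constant for $s<t$. Thus $\ell_i=1$ and $\sigma_i\le1/2$.

Under this ordering rule, a period costs $n\,\mathbb E(w-1)^+$, plus $\gamma T$ if a reset follows it and $\gamma\,\mathbb ET$ otherwise. So all calendar dates tie. Resetting whenever $T<\mathbb ET$ saves $\gamma\,\mathbb E(\mathbb ET-T)^+$ in every period of age below $k-1$. Since $\gamma^s\mathbb P(\tau>s)$ is nonincreasing, age $k-1$ contributes at most $D/k$ to $D$. Hence
$$\Gamma\ge(1-1/k)\,\gamma\,\mathbb E(\mathbb ET-T)^+.$$

For $w$ uniform on $[0,2]$, this is $\gtrsim\sqrt n$ by the central limit theorem, which proves (a).

For $n=\gamma=1$ and $w$ uniform on $\{0,1\}$, we have $\sigma=1/2$ and $\Gamma\ge(1-1/k)\sigma/2$. Letting $k\to\infty$ proves the last claim of the theorem.

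*Parts (b) and (c).* Take $k=3$, $M=2$, $K=c=0$ and $p=h=1$. Then $F(\bar z)=1/2$ and $F(S_1)=1/(2+\gamma d)$. Write $\varepsilon=\varepsilon_1$ and $P=F(\varepsilon)$. Let $\zeta\in(0,1/3]$ be a small constant, to be fixed below.

- For (b), take $d=1$. Let $F$ interpolate linearly between $F(0)=0$, $F(1)=\zeta n^{-1/3}$ and $F(2)=1$. Then $\varepsilon\in[\gamma/6,1/4]$.
- For (c), take $F(w)=w^m$ on $[0,1]$. Choose $d\in(0,1]$ so that $P=\zeta n^{-1/3}$. This is possible for small $\zeta$, because $\varepsilon$ is continuous in $d$ and vanishes at $d=0$.

The stated assumptions hold, and parts 1 and 2 of Proposition 4 apply in both cases. Moreover $P\asymp\zeta n^{-1/3}$, $P\le1/2$ and $F(\varepsilon/2)\gtrsim P$, with constants independent of $\zeta$.

The ratio $\gamma^t/D_t$ is strictly decreasing in $t$. So with all $A_s=0$, a suitable $K_0=O(n)$ gives $C_1/D_1>C_2/D_2>C_3/D_3$. Raise $A_2$ until the last two ratios are equal. Then $A_2=O(n)$ and $\mu_2=\mu_3=0$.

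Let $\phi=U_1-U_2$, and consider the following policy. Order up to $\bar z$ at age 0. At age 1, compute
$$Z=\sum_i\big(\phi(x_{i1})-\mathbb E\phi(x_{i1})\big).$$
Commit to $\tau=2$ if $Z<0$ and to $\tau=3$ otherwise. Thereafter, order optimally for the chosen date.

Regret arises only at age 0. For $j=2,3$ we have $G_j(\bar z)-G_j(S_j)\le\eta_j\varepsilon_j\le\eta_2^2/\kappa$. Also $\eta_2=\gamma\,\mathbb EU_1'(\bar z-w)\le\Lambda\varepsilon P$. Therefore
$$R\lesssim n\varepsilon^2P^2.$$
Since $\tau$ is $\mathcal F_1$-measurable, only age 0 contributes to $W$, and
$$W=-\gamma\,\mathbb E[Z\mathbf 1\{Z<0\}]=\tfrac\gamma2\,\mathbb E|Z|.$$

The function $\phi$ is nondecreasing, vanishes on $[0,S_1]$, and is at most $\Lambda\varepsilon^2/2$ on $[0,\bar z]$. On $[S_1,S_2]$ its derivative at $y$ is at least $\kappa(y-S_1)$, and $S_2-S_1\gtrsim\varepsilon$. Hence $\phi(y)\gtrsim\varepsilon^2$ for $y\ge S_1+\varepsilon/2$.

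It follows that $\phi(x_{i1})$ is zero with probability at least $1-P\ge1/2$, and is of order $\varepsilon^2$ with probability at least $F(\varepsilon/2)$. Once $nP\ge1$, this gives
$$\mathbb EZ^2\asymp\varepsilon^4nP,\qquad\mathbb EZ^4\lesssim\varepsilon^8(nP)^2.$$
By Hölder's inequality, $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\gtrsim\varepsilon^2\sqrt{nP}$.

Thus $W\gtrsim\zeta^{1/2}\varepsilon^2n^{1/3}$, while $R\lesssim\zeta^2\varepsilon^2n^{1/3}$. Fix $\zeta$ small enough that $R\le W/2$. Since $D\le3$, (2) gives $\Gamma\gtrsim\varepsilon^2n^{1/3}$ for all large $n$. In (b), $\varepsilon\asymp1$. In (c), $\varepsilon\asymp n^{-1/(3m)}$. ∎

## Appendix B. Statements and Proofs of Lemmas

Write $\mathrm{KL}$ for relative entropy. We use the variational formula $\mathrm{KL}(\mathsf Q\|\mathsf P)=\sup_\phi\{\mathbb E_{\mathsf Q}\phi-\ln\mathbb E_{\mathsf P}e^\phi\}$, where the supremum is over bounded $\phi$.

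**Lemma 1.** *Assume **A1**, and let $\mathsf P$ be the law of a demand vector. For bounded $\phi_i$ and any law $\mathsf Q$ with marginals $\mathsf Q_i$,*
$$\operatorname{Var}\Big(\sum_i\phi_i(w_{is})\Big)\le\chi\sum_i\operatorname{Var}\phi_i(w_{is}),\qquad\sum_i\mathrm{KL}(\mathsf Q_i\|\mathsf P_i)\le\chi\,\mathrm{KL}(\mathsf Q\|\mathsf P).$$

*Proof.* For the first claim, apply **A1** to $u\phi_i$ and compare second-order terms as $u\to0$.

The second claim is the duality of Carlen and Cordero-Erausquin (2009). By the variational formula and **A1**,
$$\chi\,\mathrm{KL}(\mathsf Q\|\mathsf P)\ge\sum_i\big(\mathbb E_{\mathsf Q_i}[\chi\phi_i]-\ln\mathbb E_{\mathsf P_i}e^{\chi\phi_i}\big).$$
Take the supremum over each $\phi_i$. ∎

**Lemma 2.** *Let $I_{is}$ be the mutual information of $\tau$ and $w_{is}$ under $\mathbb P_s$. Under **A1**, $\mathbb E\sum_{s,i}I_{is}\le\chi\theta D$. Moreover, $\theta<\ln2$ if $\gamma=1$, and $\theta\le\gamma\ln3+(1-\gamma)\ln(2k)$ in general.*

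*Proof.* Apply Lemma 1 to the law of $w_s$ given $\mathcal F_s$ and $\tau$, and average over $\tau$. This shows that $\sum_iI_{is}$ is at most $\chi$ times the mutual information of $\tau$ and $w_s$ under $\mathbb P_s$. By the chain rule, the expectations of these quantities sum to at most the entropy of $\tau$. Since $(e^{-\theta D_t})_{t\le k}$ is a probability vector, Gibbs' inequality bounds that entropy by $\theta D$.

For $\gamma=1$, use $\sum_{t\le k}2^{-t}<1$. In general, $D_t\ge t\gamma^{t-1}$, so
$$1/D_t=1-\gamma+\gamma^t/D_t\le1-\gamma+\gamma/t.$$
With $\theta_0=\gamma\ln3+(1-\gamma)\ln(2k)$, this gives $\theta_0D_t\ge\min\{\ln(2k),t\ln3\}$. Hence $\sum_te^{-\theta_0D_t}\le\frac12+\frac12$, and $\theta\le\theta_0$. ∎

**Lemma 3.** *For one item, let $\bar p=\max_sp_s$, $\bar h=\max_sh_s$, and $u=\sum_{j\ge1}\mathbb P(w_1+\dots+w_j<M)<\infty$. For $0\le x<x'\le M$,*
$$-\bar p\,(x'-x)\le V_s^t(x')-V_s^t(x)\le(d+\bar hu)(x'-x).$$
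*In particular, $\ell\le\bar p+d+\bar hu$.*

*Proof.* For the left inequality, let the system started at $x$ copy the order quantities of the optimal system started at $x'$. Its stock is never larger, so these orders are feasible and its holding and disposal costs are no larger. Its additional lost sales total at most $x'-x$.

For the right inequality, let the system started at $x'$ order up to the level chosen by the optimal system started at $x$, whenever its stock is below that level. Its ordering and shortage costs are no larger, and its surplus never exceeds $x'-x$. The surplus vanishes permanently once it places an order, or once cumulative demand reaches $M$. The expected additional holding cost is therefore at most $\bar hu(x'-x)$, and the additional disposal cost is at most $d(x'-x)$. ∎
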